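# Populations Hidden from Mean-Field Theory: Likelihood and Sharp Recovery Threshold in Subsampled Random Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Populations of a random recurrent network can be wired differently and still share one mean-field law. We determine what their activity reveals when $n$ of the $N$ units are recorded in $M$ trials of fixed length, each started from rest. We assume white noise, centered Gaussian weights of any strength, an even potential with Lipschitz derivative, and a smooth bounded odd transfer function. For $n,M\ll N\ll nM$, we compute the Kullback–Leibler divergence from mean-field theory. To the same order, the recording carries as much information about the population labels as an explicit Gaussian channel. For two symmetric populations and $1\ll n\ll N$, recovery of the labels has a sharp threshold at an explicit value of $nM^2/N^2$, and we obtain the limiting mutual information and optimal error. If all units are recorded, recovery sets in at order $\sqrt N$ trials.

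*Introduction.—* Each unit of a large random recurrent network behaves as if it were driven by self-consistent Gaussian noise [1,2]. Van Meegen, Kühn, and Helias [3] turned the large deviations form of this statement [4] into a likelihood. With it, they inferred the coupling strengths between populations and separated self-generated from driven activity.

Their method has two limits. The population of each unit must be known. Moreover, the inference degenerates when the populations have the same spectra: two disconnected populations then fit as well as two that only drive each other [3, Appendix E2]. Is the population structure lost in this case? If it is not, how much data does it take to find it?

We answer both questions for noisy, sign-symmetric networks observed in repeated trials of fixed length. The missing information lies in weak pair correlations that recur across trials. With known labels, the couplings become distinguishable when $nM$ exceeds order $N$. For two symmetric populations, the labels themselves become recoverable when $\sqrt n\,M$ exceeds order $N$. For $1\ll n\ll N$ we locate this second transition exactly.

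The closest rigorous result is the quantitative propagation of chaos of Arnese and Hu [5], which concerns a single trial. The spread of cross-covariances is known to reflect the connectivity [6,7], and their equivalence to those of a linear network has been derived by physics methods [8]. Finite recordings and hidden units were studied in [9,10]. Community recovery from activity has been proved in models whose communities differ in their mean couplings [11]; here all means vanish. We use the solution of the rank-one Gaussian model [12]. The universality theorems for that model [12,13] assume conditionally independent pair observations, which a recurrent network does not provide.

We first define the model and its pair statistics. We then state the results on the likelihood and on the labels. All proofs are in the Supplemental Material.

*Model.—* Unit $i$ belongs to population $\sigma_i$. There are finitely many populations, of sizes $N_\alpha=\gamma_\alpha N$ with $\gamma_\alpha>0$. The dynamics are

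$$dx_i=-U'(x_i)\,dt+dY_i,\qquad dY_i=h_i\,dt+dB_i,\qquad h_i=\sum_jJ_{ij}\phi(x_j).\tag{1}$$

The $B_i$ are independent Brownian motions. The $J_{ij}$ are independent centered Gaussians with variances $s_{ij}=g^2_{\sigma_i\sigma_j}/N_{\sigma_j}$. This is the model of [3] with identical units and a positive noise intensity, scaled to one. Throughout we assume:

- $U'$ is odd and Lipschitz.
- $\phi$ is odd and not identically zero, and it is bounded together with its first three derivatives.
- $\sum_\beta g_{\alpha\beta}^2=g^2>0$ for every $\alpha$.

The last condition is the degenerate case of [3]. There is no restriction on the size of $g$.

A trial starts at $x(0)=0$ and lasts a time $T$. We record a set $R$ of $n$ units in $M$ trials with the same $J$ and independent noise. Since $x_i$ and $Y_i$ determine each other, the data are $\mathcal D=(Y_i^a)_{i\in R,\,a\le M}$. Their law $P_\sigma$, averaged over $J$, depends on the labels only through $\sigma=(\sigma_i)_{i\in R}$. All parameters other than $N,n,M$ are fixed. We write $\nu=nM/N$, and our main regime is

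$$n=o(N),\qquad M=o(N),\qquad \nu\to\infty.\tag{2}$$

*Pair statistics.—* The mean-field unit obeys (1) with $h$ replaced by a centered Gaussian process independent of $B$. Its covariance is $K=g^2C$, where $C(u,u')=E[\phi(x(u))\phi(x(u'))]$. The resulting law $\mu$ of $Y$ is the same for all populations. For $v\in L^2[0,T]$, put

$$(\chi v)(u)=E\Big[\phi(x(u))\int v\,dB\Big],\qquad \tilde x(v)=E\Big[\int v\,dB\,\Big|\,Y\Big]=\int\big((1+K)^{-1}v\big)\,dY.$$

The response $\chi$ is a Volterra operator with bounded kernel. Hence $\|\chi^k\|\le c^k/k!$, and all series below converge. Set $\xi_0(u)=\phi(x(u))$ and $\xi_l(u)=\tilde x(\chi^{l-1}C(\cdot,u))$ for $l\ge1$. For two independent mean-field units, define

$$S_{kl}(Y_1,Y_2)=\tilde x_1\big(\chi^{k-1}\xi_l(Y_2)\big)\quad(k\ge1,\ l\ge0),\qquad S_{0l}(Y_1,Y_2)=S_{l0}(Y_2,Y_1).\tag{3}$$

As in path expansions for linear networks [14], $S_{kl}$ describes a source that reaches unit 1 in $k$ steps and unit 2 in $l$ steps. The central object is

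$$\mathcal K_{ij}=\sum_{(k,l)\ne(0,0)}\big(s^k(s^{\mathsf T})^l\big)_{ij}\,S_{kl}\otimes S_{kl}\ \in L^2(\mu^{\otimes4}).\tag{4}$$

Note that $N\mathcal K_{ij}$ depends only on $\sigma_i$ and $\sigma_j$.

*Likelihood.—* Mean-field theory predicts the law $\mu^{\otimes nM}$ for the recording. The first theorem gives the correction.

**Theorem 1.**

(a) For all $n\le N$ and all $M$, we have $D_{\rm KL}(P_\sigma\|\mu^{\otimes nM})\le c(\nu+\nu^2)$.

(b) In the regime (2),

$$D_{\rm KL}(P_\sigma\|\mu^{\otimes nM})=\frac{M^2}{4}\sum_{i<j\in R}\|\mathcal K_{ij}\|^2+o(\nu^2).$$

(c) Take two different matrices $(g^2_{\alpha\beta})$ with the same $g$ and $\gamma_\alpha$. Let the labels be known, and let each population fill a fraction of $R$ bounded away from zero. The total variation distance between the two laws of $\mathcal D$ tends to $0$ if $\nu\to0$. It tends to $1$ if $\nu\to\infty$ and $n\to\infty$.

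The scale $nM\sim N$ has a static counterpart for products of Gaussian matrices [15].

*Unknown labels.—* Now let $\sigma$ be random and the model parameters known. Let $\mathcal W$ consist of one observation of $\binom M2^{1/2}\mathcal K_{ij}$ for each pair $i<j$ in $R$, in independent standard white noises on $L^2(\mu^{\otimes4})$.

**Theorem 2.** In the regime (2), for any prior on $\sigma$, the mutual informations satisfy

$$I(\sigma;\mathcal D)=I(\sigma;\mathcal W)+o(\nu^2).$$

At the scale $nM^2\sim N^2$, the error is $o(n)$. The unknown weights, the hidden units, and the nonlinearity then enter the information per unit only through (4).

*Recovery threshold.—* Take two populations $\sigma_i=\pm1$, given by a uniformly random partition into equal halves, with

$$s_{ij}=\frac{g^2}{N}(1+\theta\sigma_i\sigma_j),\qquad 0<|\theta|\le1.$$

The values $\theta=1$ and $\theta=-1$ give the two wirings in [3, Appendix E2]. Define

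$$\lambda_N=\kappa\,\frac{nM^2}{N^2},\qquad \kappa=\frac12\sum_{(k,l),(k',l')\neq(0,0)}(g^2\theta)^{k+l+k'+l'}\,E[S_{kl}S_{k'l'}]^2.\tag{5}$$

For two recorded units, let $Q_N=E\big[E[\sigma_1\sigma_2|\mathcal D]^2\big]$. Then $1-Q_N$ is the least mean squared error in estimating $\sigma_1\sigma_2$.

**Theorem 3.** The constant $\kappa$ is positive. Let $n\to\infty$.

(a) Suppose $n=o(N)$ and $\lambda_N\to\lambda\in(0,\infty)$. Let $q$ be the largest solution of $q=E\tanh(\lambda q+\sqrt{\lambda q}\,Z)$, with $Z$ standard normal. Then

$$\frac{I(\sigma;\mathcal D)}{n}\to\Psi(\lambda)=\frac\lambda4(1+q)^2-E\ln\cosh(\lambda q+\sqrt{\lambda q}\,Z),\qquad Q_N\to q^2.$$

In particular, whether two units share a population can be guessed with a nonvanishing advantage over chance if and only if $\lambda>1$.

(b) For any $n\le N$, we have $Q_N\to0$ if $\lambda_N\to0$, and $Q_N\to1$ if $\lambda_N\to\infty$.

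*Discussion.—* Populations can be recovered long before their weights. The Fisher information about one standardized weight is at most $cM/N$, which vanishes at the threshold. A fully recorded network needs order $\sqrt N$ trials to reveal its two populations, and at least order $N$ to reveal a weight. Equation (5) also gives a rule for experiments: doubling the number of trials is worth four times as many units.

The theorems concern optimal inference and make no claim about running time. The sharp constant is proved only for $n=o(N)$. The proofs do not cover a single long recording, vanishing noise, or transfer functions that are not odd.

---

# Supplemental Material

## A. Conditional Averages (Single Trial)

### 1. Notation and Concentration

The labels are fixed until Lemma 7. Constants $c$ depend only on the fixed parameters. Write $J_{ij}=\sqrt{s_{ij}}\,G_{ij}$, let $E_J$ denote the average at fixed $J$, and let $\Lambda$ denote any quantity of the form $ce^{c\|J\|}$. Since $s_{ij}\le c/N$, we have $P(\|J\|>c+z)\le e^{-Nz^2/c}$. Thus $\Lambda$ is bounded outside an exponentially rare event, and $\|\Lambda\|_{L^p}\le c$ for $p\le2N$.

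For a random scalar or vector, $X=O(a)$ means $\|X\|_{L^p}\le c_pa$ for every $p$, and $X=o(a)$ means $\|X\|_{L^2}/a\to0$. Estimates are uniform in units, trials, and labels. The $O$-bounds are also uniform in time, so the $o$-bounds can be integrated over time by dominated convergence.

Write $\phi(u)=(\phi(x_i(u)))_i$, $B(v)=\int v\,dB$, and $Y(v)=\int v\,dY$. The *basic fields* are the vectors

$$\phi(u),\qquad Y(v),\qquad B(v),\qquad \beta(v)=J^{\mathsf T}B(v).$$

A functional of one path is *regular* if it is odd and Lipschitz along Cameron–Martin shifts. Examples are $\tilde x(v)$ and $(\chi^k\xi_l)(u)$; the latter has Lipschitz constant at most $c^{k+l+1}/(k!\,l!)$.

The *flip of unit $m$* changes the signs of $x_m$, $Y_m$, $B_m$, and the off-diagonal entries of row and column $m$ of $J$. It preserves the joint law.

**Lemma 1.** Let $X,X'$ be basic fields or vectors $(f(Y_i))_i$ with $f$ regular. Let $e$ be a unit vector.

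(a) Given $J$, the vector $X$ is centered and $\Lambda$-Lipschitz in the noise. Hence $e\cdot X$ is sub-Gaussian with variance proxy $\Lambda$, and $(E_J|\Gamma X|^p)^{1/p}\le c_p\Lambda\|\Gamma\|_{\rm HS}$ for every matrix $\Gamma$. The same holds for $x(u)$ and $h(u)$.

(b) Given $J$, and for deterministic $y$, the integral $\int y\,d(e\cdot\phi)$ is centered and sub-Gaussian with variance proxy $\Lambda\|y\|_{L^2}^2$.

(c) Let $\Theta=(E_J[X_iX'_j])_{i,j\in R}$. Then $E\Theta$ is diagonal, $\Theta_{ij}-E\Theta_{ij}=O(N^{-1/2})$, and $\|\Theta-E\Theta\|=O(\sqrt{n/N})$.

*Proof.* (a) By Gronwall's lemma, a Cameron–Martin shift of $B$ of norm one moves $x(u)$, $\phi(u)$, and $h(u)$ by at most $\Lambda$. It moves $Y$ by a shift of norm at most $\Lambda$. All fields are odd in $B$. Gaussian concentration gives the rest.

(b) In Itô's formula, the martingale part has quadratic variation at most $c\|y\|^2$. The drift of $\phi_j$ is $b_j=\phi'(x_j)(h_j-U'(x_j))+\frac12\phi''(x_j)$, which is odd in $B$. For two noise paths,

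$$|b_j-b_j'|\le c|h_j-h_j'|+c(1+|h_j|+|x_j|)\,|x_j-x_j'|.$$

Let the first path be Brownian, and let the law of the second have relative entropy $\mathcal H$ with respect to Wiener measure. Talagrand's inequality [16] couples them with mean squared Cameron–Martin distance at most $2\mathcal H$. Applying Cauchy–Schwarz to each coordinate separately gives $|E_Jb'|^2\le\Lambda\mathcal H$. As in [17], the Gibbs variational principle then yields $\ln E_Je^{z\,e\cdot b}\le\Lambda z^2$. Now integrate against $y$.

(c) Flips show that $E\Theta$ is diagonal. A unit direction in $G$ corresponds to a direction $\Gamma$ in $J$ with $\|\Gamma\|_{\rm HS}\le cN^{-1/2}$. At fixed noise, it adds the drift $\Gamma\phi$ to (1) and the term $\Gamma^{\mathsf T}B(v)$ to $\beta(v)$. By (a), the gradient of $e\cdot\Theta e'$ is therefore at most $\Lambda N^{-1/2}$ for unit vectors $e,e'$. Apply the Gaussian inequality $\|F-EF\|_{L^p}\le c\sqrt p\,\|\nabla F\|_{L^p}$. For the operator norm, use the exponent $p+n$ and a net of size $c^n$. ∎

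### 2. Directions That Depend on the Data

Until the end of Appendix B we fix $t\le T$ and work on $[0,t]$. In particular, $K$, $\tilde x$, and $\xi_l$ refer to this interval. Let $\mathcal G$ be generated by $J$ and the recorded paths $Y_R$, and write $\langle\cdot\rangle=E[\,\cdot\,|\mathcal G]$. For a time grid of mesh $\delta$, let $\lfloor u\rfloor$ and $\lceil u\rceil$ be the grid points adjacent to $u$, and put $\Delta\phi(u)=\phi(u)-\phi(\lfloor u\rfloor)$.

**Lemma 2.**

(a) Let $X$ be obtained by applying a Lipschitz function coordinatewise to finitely many basic fields. For every $\mathcal G$-measurable orthogonal projection $\Pi$ of rank $k$, we have $\Pi(X-E_JX)=O(\sqrt{n+k})$.

(b) Let $m$ be any unit and $e$ a $\mathcal G$-measurable unit vector. The inner products of $e$ with $\Delta\phi(u)$, $\int\Delta\phi\,dB_m$, and $\int\Delta\phi_m\,dB$ are $O(\sqrt{\delta n})$.

(c) Let $1\ll n\ll N$, let $w=O(1)$ be a scalar, and let $X_m=Z^1_mZ^2_m$, where $Z,Z^1,Z^2$ are basic fields. Then

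$$\sum_mE\big|\langle w(X_m-EX_m)Z\rangle\big|^2=o(nN).$$

*Proof.* Obtain $J^0$ from $J$ by setting the rows and columns in $R$ to zero, and let $P^0$ be the corresponding law of the paths. Given $J$, under $P^0$ the hidden units form a network independent of $Y_R$. Parts (a) and (b) of Lemma 1 apply to it.

Since $\|J-J^0\|_{\rm HS}=O(\sqrt n)$, we have $(J-J^0)\phi(u)=O(\sqrt n)$. Girsanov's formula then gives $\ln\mathcal L=O(n)$ under $P$, where $\mathcal L=dP/dP^0$. If $E^0_Je^F\le c$, Markov's inequality gives $P(F>\ln\mathcal L+z)\le ce^{-z}$. Hence

$$E^0_Je^F\le c\quad\Longrightarrow\quad \max(F,0)=O(n)\ \text{ under }P.\tag{A1}$$

(a) Let $X^0$ be the hidden part of $X$, computed with $J^0$ and $B^0=Y-\int J^0\phi$. Then $X-X^0=O(\sqrt n)$. By Gaussian concentration, (A1) applies to $F=|\Pi(X^0-E_J^0X^0)|^2/\Lambda-ck$. This proves the claim with the centering $E^0_JX^0$. Taking $\Pi$ along $E_JX-E^0_JX^0$ shows that the two centerings differ by $O(\sqrt n)$.

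(b) Add $m$ to $R$. Each recorded coordinate of the three vectors is $O(\sqrt\delta)$, so only the hidden ones need attention. For $\Delta\phi(u)$, use Lemma 1(b) and (A1). For hidden $j$, integration by parts under $P^0$ gives

$$\int\Delta\phi_j\,dY_m=\int\big(Y_m(\lceil u\rceil)-Y_m(u)\big)\,d\phi_j(u).$$

Given $Y_R$, this integrand is deterministic, and its $L^2$ norm is $O(\sqrt\delta)$. After dividing by that norm, Lemma 1(b) and (A1) apply again. Passing from $dY_m$ to $dB_m$ costs $\int e\cdot\Delta\phi\,h_m\,du=O(\sqrt{\delta n})$. Finally, the hidden part of $\int\Delta\phi_m\,dB^0$ is conditionally Gaussian under $P^0$, and passing from $B^0$ to $B$ costs $O(\sqrt{\delta n})$.

Before proving (c), we note a consequence. Let $Z$ be a basic field, $\int\phi\,dB_m$, or $\int\phi_m\,dB$. The last two are covered by (b) with $\delta=t$, because $\phi(0)=0$. For any scalar $z$, choosing $e$ along $\langle zZ\rangle$ and using Hölder's inequality gives

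$$\|\langle zZ\rangle\|_{L^p}\le c_p\sqrt n\,\|z\|_{L^{2p}}.\tag{A2}$$

The vectors in (b) obey the same bound with an extra factor $\sqrt\delta$.

(c) By (A2) and Lemma 1(c), we may center $X$ by $E_J$. By (A2), we may also truncate $w,Z^1_m,Z^2_m$ at a large level, which costs an arbitrarily small multiple of $nN$. By (a), the $k$th eigenvalues of $\langle XX^{\mathsf T}\rangle$ and $\langle ZZ^{\mathsf T}\rangle$ are then $O(1+n/k)$. With primes denoting a conditionally independent copy,

$$\|\langle wXZ^{\mathsf T}\rangle\|_{\rm HS}^2=\langle ww'(X\cdot X')(Z\cdot Z')\rangle\le\|w\|_\infty^2\|\langle XX^{\mathsf T}\rangle\|_{\rm HS}\|\langle ZZ^{\mathsf T}\rangle\|_{\rm HS}=O(N+n^2).$$

This is $o(nN)$. ∎

### 3. Recorded Units

Here we show that the input to a recorded unit is well estimated from its own path. Given $G$, the density of $Y$ relative to Wiener measure is $\exp(\int h\cdot dY-\frac12\int|h|^2)$. Unless stated otherwise, we now differentiate in $G$ at fixed $Y$. The score is $\mathsf S_{jm}=\sqrt{s_{jm}}\int\phi_m\,dB_j$, and

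$$\nabla\langle F\rangle=\langle\nabla F+(F-\langle F\rangle)\mathsf S\rangle,\qquad E[(G-\mathsf S)F]=E[\nabla F].\tag{A3}$$

Differentiation under the average is justified because the exponent is quadratic in $G$ and its coefficients have all exponential moments.

Fix $j\in R$. Let $G_j$ and $\mathsf S_j$ be the $j$th rows, and put $\psi_m=\sqrt{s_{jm}}\,\phi_m$. Then $|\psi|\le c$ and $h_j=G_j\cdot\psi$. Define $\hat K(u,u')=\psi(u)\cdot\psi(u')$ and

$$r(u)=\psi(u)\cdot(G_j-\mathsf S_j),\qquad V(u)=\psi(u)\cdot\mathsf S_j-B_j(K(u,\cdot)).$$

The mean-field estimate $\bar h_j=E_\mu[h|Y_j]$ solves $((1+K)\bar h_j)(u)=Y_j(K(u,\cdot))$. Therefore

$$h_j-\bar h_j=(1+K)^{-1}(r+V).\tag{A4}$$

Since $K$ is a positive operator with bounded kernel, $|((1+K)^{-1}f)(u)|\le|f(u)|+c\|f\|_{L^2}$.

**Lemma 3.** We have $EV(u)^2\le c/N$, and the law of $Y_j$ tends to $\mu$ in total variation. Let $w=1$, or $w=B_i(v')$ with $i\ne j$. If $n=o(N)$, then

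$$\langle wB_j(v)\rangle=\langle w\rangle\,\tilde x_j(v)+o(1).$$

*Proof.* Put $F=\langle wr(u)\rangle$, and note that $w$ does not depend on $G_j$. By (A3), $EF^2=E[wrF]=E[\langle w\psi(u)\rangle\cdot\nabla_jF]$, where

$$\nabla_jF=\Big\langle w\psi(u)+w\int\hat K(u,u')\psi(u')\,du'+(wr-F)\mathsf S_j\Big\rangle.$$

By (A2), both factors are $O(\sqrt{n/N})$. Thus

$$E\langle wr(u)\rangle^2\le cn/N.\tag{A5}$$

To bound $V$, rerun the network with $B_j$ resampled. The new process $\psi'$ has the law of $\psi$ and is independent of $B_j$. Gronwall's lemma gives $\sup_u|\psi-\psi'|=O(N^{-1/2})$. Replacing $\psi$ by $\psi'$ in $V$ and using the Itô isometry, we get

$$EV(u)^2\le c/N+c\int E|\hat K(u,u')-K(u,u')|^2\,du'.$$

Given $J$, the variance of $\hat K$ is at most $\Lambda/N$. Let $\mathcal E(t)$ be the expected divergence from $\mu$ of the law of one path on $[0,t]$ given $J$, maximized over units. The rows of $s$ sum to $g^2$, so Pinsker's inequality gives $E|E_J\hat K-K|^2\le c\,\mathcal E(t)$. Hence $EV^2\le c(1/N+\mathcal E(t))$.

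Now take $R=\{j\}$. The drift of $Y_j$ in the observed filtration is $\langle h_j(t)\rangle$, and under $\mu$ it is $\bar h_j(t)$. The divergence is half the integrated mean square of their difference [18]. By (A4) and (A5), $\mathcal E(t)\le c\int_0^t(1/N+\mathcal E)$, so $\mathcal E\le c/N$. This proves the first two claims. The last follows from $B_j(v)-\tilde x_j(v)=-\int v\,(h_j-\bar h_j)$, together with (A4) and (A5). ∎

The same estimate constructs $\mu$. For two kernels, $((1+K')(\bar h-\bar h'))(u)=\tilde x((K-K')(u,\cdot))$. The divergence between the two laws on $[0,t]$ is thus at most $c\int_0^t\sup_{[0,u]^2}|K-K'|^2\,du$. By Pinsker's inequality, Picard iteration for $K$ converges to a unique fixed point.

## B. Hidden Units (Single Trial)

In this appendix $1\ll n\ll N$. The weight is $w=1$, or $w=B_i(v')$ for some $i\in R$.

### 1. Orthogonal Matrix Polynomials

Put $A_{kl}=J^k(J^{\mathsf T})^l-g^2J^{k-1}(J^{\mathsf T})^{l-1}$, where the second term is omitted if $kl=0$. For a deterministic vector $z$ with bounded entries,

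$$\big(A_{kl}^{\mathsf T}\,{\rm diag}(z)\,A_{k'l'}\big)_{jj'}=\delta_{kk'}\delta_{ll'}\delta_{jj'}\big(s^l(s^{\mathsf T})^kz\big)_j+O(N^{-1/2}).\tag{B1}$$

Indeed, each entry has gradient $O(N^{-1/2})$ in $G$, and the off-diagonal means vanish by flips. In Wick's formula for a diagonal mean, only noncrossing pairings of $J$ with $J^{\mathsf T}$ contribute more than $O(1/N)$. If such a pairing has a pair inside one factor $J^k(J^{\mathsf T})^l$, it contains the middle pair, whose value is $E[JJ^{\mathsf T}]=g^2I$. The subtraction removes exactly these pairings. Only the fully nested pairing remains, and it gives (B1).

### 2. Cavity Equation

Here we derive a linear equation for the conditional means of the hidden units. Let $\phi^\perp(u)=\phi(u)-Y(\chi(u,\cdot))$. For the mean-field unit, $\phi^\perp(u)$ is uncorrelated with $B$, and hence with every linear functional of $Y$.

**Lemma 4.** Let $f=B(v)$ or $f=\phi^\perp(u)+B(v)$. Let $v_f(u')=E[f\,\phi(x(u'))]$, computed for the mean-field unit. Then $X_m=f_m-\beta_m(v_f)$ satisfies

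$$\sum_{m\notin R}E\langle wX_m\rangle^2=o(n).$$

*Proof.* We first compute the local second moments. Lemma 3 with $R=\{m\}$ shows that $E[f_m\phi_m(u')]$ and $E[f_mB_m(u')]$ converge to their mean-field values. The corresponding moments of $\beta_m$ vanish in the limit. For the one with $B_m$, this follows from $EJ_{mm}=0$. For the other, integrate by parts in column $m$ at fixed noise:

$$E[\beta_m(v_f)\phi_m(u')]=\sum_js_{jm}E\big[B_j(v_f)\,\partial\phi_m(u')/\partial J_{jm}\big]=O(N^{-1/2}),$$

because the gradient of $\phi_m(u')$ in that column has norm at most $\Lambda$. Thus

$$E[X_mB_m(u')]\to\int_0^{u'}v,\qquad E[X_m\phi_m(u')]\to v_f(u').\tag{B2}$$

Let $\Phi_m=\langle wX_m\rangle$, and let $\rho(G,Y_R)$ be the density of $Y_R$ given $G$. Under the flip of the hidden unit $m$, $\Phi_m$ is odd and $\rho$ is even. Apply the Gaussian Poincaré inequality to $\Phi_m\sqrt\rho$ in the off-diagonal entries of row and column $m$. With $\nabla$ and $\mathsf S$ restricted to these entries, (A3) and $\nabla\ln\rho=\langle\mathsf S\rangle$ give

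$$E\Phi_m^2\le E\big|\langle\nabla(wX_m)+wX_m\mathsf S\rangle-\tfrac12\Phi_m\langle\mathsf S\rangle\big|^2.\tag{B3}$$

By (A2), $\langle\mathsf S\rangle=O(\sqrt{n/N})$ and $\sum_mE\Phi_m^2\le cn$. Since also $\Phi_m=O(1)$, the norm $\|\Phi_m\|_{L^4}$ tends to zero on average over $m$. The last term of (B3) therefore contributes $o(n)$ to the sum over $m$.

In the other two terms, factor out the numbers $\sqrt s\le cN^{-1/2}$. Up to vectors that are $O(1)$, the row and column components are

$$\Big\langle w\Big(X_m\int\phi\,dB_m-\int v\phi\,du'\Big)\Big\rangle,\qquad\Big\langle w\Big(X_m\int\phi_m\,dB-B(v_f)\Big)\Big\rangle.\tag{B4}$$

The subtracted terms are the derivatives of $B_m(v)$ and $\beta_m(v_f)$.

Replace $\phi$, $\phi_m$, and $v_f$ in the displayed integrals by their values at $\lfloor u'\rfloor$. By Lemma 2(a,b), this changes (B4) by $O(\sqrt{\delta n})$. What remains is a finite sum. In it, Lemma 2(c) and (A2) allow us to replace the products $X_mB_m(u')$ and $X_m\phi_m(u')$ by the limits (B2). Both vectors then vanish.

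The sum over $m$ of the mean squared norms of (B4) is therefore at most $(c\delta+o(1))nN$. Multiply by $c/N$ and let $\delta\to0$. ∎

### 3. Conditional Mean of the Activity

For a functional $f$ of one path, let $f_R$ be the vector with entries $f(Y_j)$ on $R$ and zero elsewhere.

**Proposition 5.**

$$\langle w\phi(u)\rangle=\langle w\rangle\sum_{k,l\ge0}A_{kl}\,(\chi^k\xi_l)(u)_R+o(\sqrt n).$$

*Proof.* Use Lemma 4 on the hidden coordinates and Lemma 3 on the recorded ones. The coordinate $i$ contributes only $O(1)$. With $\Pi$ the projection onto the hidden coordinates, we obtain

$$\langle wf\rangle=\Pi J^{\mathsf T}\langle wB(v_f)\rangle+\langle w\rangle\,E_\mu[f|Y]_R+o(\sqrt n).\tag{B5}$$

For $f=B(v)$ we have $v_f=\chi v$, so (B5) can be iterated. By (A2), the remainder after $l$ steps is at most $\sqrt n\,c^l/l!$ in $L^2$. The projections can be dropped. Indeed, for $l\ge1$ the $R\times R$ block of $(J^{\mathsf T})^l$ has Hilbert–Schmidt norm $O(n/\sqrt N)=o(\sqrt n)$ by (B1), and Lemma 1(a) applies. Hence

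$$\langle wB(v)\rangle=\langle w\rangle\sum_{l\ge0}(J^{\mathsf T})^l\,\tilde x(\chi^lv)_R+o(\sqrt n).$$

Next take $f=\zeta(u):=\phi(u)-(\chi h)(u)=\phi^\perp(u)+B(\chi(u,\cdot))$. Since $E_\mu[h|Y]=g^2\xi_1$, we have

$$E_\mu[\zeta|Y]=\xi_0-g^2\chi\xi_1,\qquad v_f=(C-g^2\chi C\chi^*)(\cdot,u).$$

Inserting these into (B5) gives

$$\langle w\zeta\rangle=\langle w\rangle\sum_{l\ge0}(J^{\mathsf T})^l(\xi_l-g^2\chi\xi_{l+1})_R+o(\sqrt n).$$

Finally, $\phi=\zeta+J\chi\phi$ holds exactly, so $\phi=\sum_kJ^k\chi^k\zeta$. Collecting the coefficient of $\chi^k\xi_l$ gives $A_{kl}$. ∎

## C. Likelihood (Multiple Trials)

### 1. Drift of the Recording

Here we prove Theorem 1(a). Reveal the trials one after another. Let $\mathcal D_{a,t}$ consist of the recorded trials before $a$ and of trial $a$ up to time $t$. Put $d_i^a(t)=E[h_i^a(t)|\mathcal D_{a,t}]-\bar h_i^a(t)$. By Girsanov's theorem,

$$D_{\rm KL}(P_\sigma\|\mu^{\otimes nM})=\frac12\sum_{a\le M}\sum_{i\in R}\int_0^TE\,d_i^a(t)^2\,dt.\tag{C1}$$

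By (A4), $d_i^a(t)$ is the value at $t$ of $(1+K)^{-1}E[r+V|\mathcal D_{a,t}]$.

Condition on the paths of all units up to $(a,t)$. Then $G_i$ minus the sum of the scores of these trials has mean zero. Moreover, the trials are independent given $J$. Therefore

$$E[r(u)|\mathcal D_{a,t}]=E\Big[\langle\phi^a(u)\rangle\cdot D_i\sum_{b<a}\eta^b\ \Big|\ \mathcal D_{a,t}\Big],\tag{C2}$$

where $D_i={\rm diag}(s_{im})_m$ and $\eta^b=\langle\int_0^T\phi^b\,dB_i^b\rangle$. Each bracket refers to its own trial.

Given $J$, the vectors $\langle\phi^a(u)\rangle$ and $\eta^b$ are independent and centered, with covariance operators bounded by $\Lambda$. They are $O(\sqrt n)$ by (A2). So (C2) has mean square at most $cnM/N^2$, and

$$E\,d_i^a(t)^2\le c\,(nM/N^2+1/N).\tag{C3}$$

Together with (C1), this proves Theorem 1(a).

### 2. Leading Order

From now on we assume (2), which forces $n,M\to\infty$. For $k\ge1$, let $f_{kl}(t,Y)$ be the value at $t$ of $(1+K)^{-1}\chi^{k-1}\xi_l$, computed on $[0,t]$. This functional is regular. Put $f_{0l}=0$ and

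$$\mathsf k_{ij}(t)=\sum_{k\ge1,\,l\ge0}\big(s^k(s^{\mathsf T})^l\big)_{ij}\,f_{kl}(t)\otimes S_{kl}\ \in L^2(\mu^{\otimes3}).$$

Obtain $\mathsf k^\varepsilon_{ij}$ by keeping the terms with $k+l\le1/\varepsilon$, and by replacing the argument of $\tilde x_1$ in (3) by its values on a grid of mesh $\varepsilon$. The resulting $S^\varepsilon_{kl}$ is a finite sum of products of regular functionals. As $\varepsilon\to0$, $N\mathsf k^\varepsilon_{ij}\to N\mathsf k_{ij}$ in $L^2$. Define

$$\hat d_i^a(t)=\sum_{b<a}\ \sum_{j\in R\setminus\{i\}}\mathsf k^\varepsilon_{ij}(t)\,(Y_j^a;Y_i^b,Y_j^b).\tag{C4}$$

**Proposition 6.**

$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \frac{N^2}{nM}\max_{i,a}\int_0^TE\big(d_i^a-\hat d_i^a\big)^2dt=0.$$

*Proof.* The term $V$ is negligible, because $1/N=o(nM/N^2)$. We approximate the quantity inside the conditional expectation in (C2) in three steps. Below, $e_\varepsilon$ denotes a number that tends to zero when $N\to\infty$ and then $\varepsilon\to0$.

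First, replace $\langle\phi^a(u)\rangle$ by the truncated series $\hat\phi$ of Proposition 5. The error has mean squared norm $e_\varepsilon n$. Given $J$, it is independent of $\sum_b\eta^b$, whose covariance is at most $M\Lambda$. The cost in mean square is $e_\varepsilon nM/N^2$.

Second, approximate the integral in $\eta^b$ by its Riemann sum, using Lemma 2(b). Apply Proposition 5 with $w$ equal to each increment of $B_i$, evaluate $\langle w\rangle$ by Lemma 3, and drop the term $j=i$. This gives $E|\eta^b-\hat\eta^b|^2\le e_\varepsilon n$, where

$$\hat\eta^b=\sum_{k+l+1\le1/\varepsilon}A_{kl}\,\big(S^\varepsilon_{k+1,l}(Y_i^b,Y_j^b)\big)_{j\in R\setminus\{i\}}.$$

For fixed $\varepsilon$, Lemma 1(c) gives $E_JS^\varepsilon_{kl}(Y_i,Y_j)=O(N^{-1/2})$. Hence

$$E\Big|\sum_b(\eta^b-\hat\eta^b)\Big|^2\le e_\varepsilon nM+c_\varepsilon M^2n/N.$$

The last term is $o(nM)$. The covariance of $\hat\phi$ is at most $\Lambda$, uniformly in $\varepsilon$, so this step also costs $e_\varepsilon nM/N^2$.

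Third, replace the $R\times R$ block of $A_{kl}^{\mathsf T}D_iA_{k'l'}$ by its value from (B1). This value is diagonal, with entries $\delta_{kk'}\delta_{ll'}(s^{k+1}(s^{\mathsf T})^l)_{ij}$. The error matrix $\Gamma$ has $\|\Gamma\|_{\rm HS}=O(nN^{-3/2})$ and $\|\Gamma\|=O(1/N)$. Split the sum over $b$ into its fluctuation and its mean given $J$. By Lemma 1, the cost is at most

$$c_\varepsilon E\big[\Lambda M\|\Gamma\|_{\rm HS}^2\big]+c_\varepsilon M^2n/N^3=o(nM/N^2).$$

The resulting expression no longer involves $J$, so the conditional expectation in (C2) leaves it unchanged. Applying $(1+K)^{-1}$ gives (C4). ∎

We next relate $\mathsf k$ to $\mathcal K$. Let $W$ be the innovation Brownian motion of a mean-field unit. By the linear filtering equation [18], $\tilde x(v)$ computed on $[0,t]$ has differential $((1+K)^{-1}v)(t)\,dW(t)$. For $k,l\ge1$, $S_{kl}$ is the average of $\tilde x_1(\chi^{k-1}\phi_3)\,\tilde x_2(\chi^{l-1}\phi_3)$ over a third independent unit. Itô's product rule then gives

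$$S_{kl}=\int f_{kl}(t,Y_2)\,dW_1+\int f_{lk}(t,Y_1)\,dW_2.$$

For $kl=0$ this is the filtering equation itself. Since $S_{kl}(Y_1,Y_2)=S_{lk}(Y_2,Y_1)$, the Itô isometry yields

$$\|\mathcal K_{ij}\|^2=\int_0^T\big(\|\mathsf k_{ij}(t)\|^2+\|\mathsf k_{ji}(t)\|^2\big)\,dt.\tag{C5}$$

The same identity holds for differences of kernels built from two variance matrices.

### 3. Law of Large Numbers

Build $\hat d$ and $\hat d'$ as in (C4) from the same data, using two labelings or two coupling matrices. These need not be the true ones, and the labelings may be random.

**Lemma 7.** Fix $\varepsilon$ and $t$. Condition trial $a$, up to time $t$, on both labelings and on the earlier trials. Suppose that its expected divergence from $\mu^{\otimes n}$ is at most $cn^2M/N^2$. Then, in probability,

$$\frac{N^2}{n^2M}\Big(\hat d^a(t)\cdot\hat d'^a(t)-(a-1)\sum_{i\ne j}\big(\mathsf k^\varepsilon_{ij}(t),\mathsf k'^\varepsilon_{ij}(t)\big)_{L^2}\Big)\to0.$$

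*Proof.* The vector $N\hat d^a$ is a finite sum of terms $(\omega\circ\Xi)f$, where $\circ$ is the entrywise product. Here $\omega$ is bounded and constant on the blocks of the labeling, and $f_j=f_{kl}(t,Y_j^a)$. The matrix $\Xi$ has zero diagonal and entries $\Xi_{ij}=\sum_{b<a}S(Y_i^b,Y_j^b)$, with $S=S_{kl}^\varepsilon$. It suffices to treat one such term from each drift.

Given $J$, the trials are independent. Bernstein's inequality, a net argument, and Lemma 1(c) give

$$\Xi_{ij}=O(\sqrt M),\qquad\|\Xi\|=O\big(n+\sqrt{nM}+M\sqrt{n/N}\big)=O(n+\sqrt{nM}).$$

So $\Omega=(\omega\circ\Xi)^{\mathsf T}(\omega'\circ\Xi')$ satisfies $\|\Omega\|=O(n^2+nM)$ and $\|\Omega\|_{\rm HS}^2=O((n^2+nM)n^2M)$. Restrict to an event of probability close to one on which these two bounds hold with a fixed constant.

Under $\mu^{\otimes n}$, the vectors $f,f'$ are centered Lipschitz functions of a Gaussian process. The Hanson–Wright inequality [19] bounds the probability that $f\cdot\Omega f'$ deviates by $z$ from $E_\mu[ff']\,{\rm tr}\,\Omega$ by

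$$2\exp\big(-c^{-1}\min(z^2/\|\Omega\|_{\rm HS}^2,\ z/\|\Omega\|)\big).$$

For $z$ a fixed multiple of $n^2M$, the exponent is of order $\min(n,M)$. The assumed divergence $\mathcal H$ is $o(\min(n,M))$. An event of reference probability $p$ has probability at most $(\mathcal H+\ln2)/\ln(1/p)$. Hence the deviation also has vanishing probability under the true law.

It remains to evaluate ${\rm tr}\,\Omega=\sum_{i\ne j}\omega_{ij}\omega'_{ij}\Xi_{ij}\Xi'_{ij}$. Let $\Gamma$ have zero diagonal and entries $\Gamma_{ij}=(\Xi_{ij}\Xi'_{ij}-(a-1)E_\mu[SS'])/M$, which are $O(1)$. By Theorem 1(a), the recording of four units approaches $\mu^{\otimes4M}$ in total variation. Under this product law, statistics of different pairs are uncorrelated. The central limit theorem and the moment bounds therefore give

$$E[\Gamma_{ij}\Gamma_{i'j}\Gamma_{i'j'}\Gamma_{ij'}]\to0$$

for distinct indices. Thus $E\,{\rm tr}(\Gamma\Gamma^{\mathsf T})^2=o(n^4)$. It follows that $|\sum\omega_{ij}\omega'_{ij}\Gamma_{ij}|\le cn\|\Gamma\|=o(n^2)$, simultaneously for all labelings. ∎

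If the labelings are the true ones, the hypothesis holds by (C3). In that case Lemma 1(a) also gives

$$\hat d^a(t)=O(n\sqrt M/N),\tag{C6}$$

so the convergence holds in $L^1$. Theorem 1(b) now follows from (C1), Proposition 6, and (C5), on letting $\varepsilon\to0$.

### 4. Lifting the Degeneracy

Here we prove Theorem 1(c). We first show that, for exponentially bounded coefficients,

$$\sum z_{kl}\,S_{kl}\otimes S_{kl}=0\quad\Longrightarrow\quad z_{10}=0.\tag{C7}$$

Suppose that $\sum z_{kl}S_{kl}=0$. Every $S_{kl}$ with $l\ge1$ is linear in the Gaussian path $Y_2$. Projecting out such functions leaves $\sum_kz_{k0}\chi^{k-1}\phi^\perp=0$. If $z_{10}\neq0$, the operator in this equation is invertible, because $\chi$ is Volterra. Then $\phi^\perp=0$, so $\phi(x(u))$ is bounded and centered Gaussian, hence zero. This is impossible, since $x(u)$ has full support for $u>0$. Thus $z_{10}=0$, and in particular $S_{10}\ne0$. Pairing the first tensor factor in (C7) with $S_{10}$ reduces (C7) to this case.

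The coefficient of $S_{10}\otimes S_{10}$ in $\mathcal K_{ij}$ is $s_{ij}$. For two different coupling matrices, (C7) therefore gives $M^2\sum_{i<j}\|\mathcal K_{ij}-\mathcal K'_{ij}\|^2\ge\nu^2/c$. Consider the statistic

$$\Upsilon=\sum_a\int(\hat d^a-\hat d'^a)\cdot\Big(dY_R^a-\bar h^a\,dt-\tfrac12(\hat d^a+\hat d'^a)\,dt\Big).$$

Under the first model it is the sum of three terms:

- $\frac12\sum_a\int|\hat d^a-\hat d'^a|^2dt$, which by Lemma 7 exceeds $\nu^2/c$ with probability tending to one;
- a martingale that is $O(\nu)$;
- an error of mean absolute value at most $e_\varepsilon\nu^2$, by Proposition 6.

Under the second model the first term changes sign. Letting $\varepsilon\to0$ shows that the total variation distance tends to one in the regime (2).

For general $n\to\infty$ and $\nu\to\infty$, replace $M$ by $\min(M,N)$, and then divide $n$ and $M$ by a slowly diverging factor. The smaller recording satisfies (2). The case $\nu\to0$ follows from Theorem 1(a) and Pinsker's inequality.

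## D. Inference (Unknown Labels)

### 1. Gaussian Equivalence

Here we prove Theorem 2. Superscripts $\sigma$ and $\tau$ indicate the labeling used in a drift or kernel.

A Gaussian shift experiment is determined by the distances between its signals. By (C5), $\mathcal W$ is therefore equivalent to observing $\sqrt{a-1}\,\mathsf k^\sigma_{ij}(t)$ in white noise, for all ordered pairs $i\ne j$ and all $(a,t)$.

Let $F(a,t)$ be the information about $\sigma$ in the recording before $(a,t)$ together with this Gaussian observation after $(a,t)$. It runs from $I(\sigma;\mathcal W)$ to $I(\sigma;\mathcal D)$. Let $\tau$ be a sample from the posterior given this mixed observation.

In a white-noise channel, also with feedback, information accrues at half the posterior variance of the drift [20]. For fixed $N$, the posterior is continuous in each of the two cut points, so the two contributions add:

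$$\partial_tF(a,t)=\frac14E\big|d^{\sigma,a}(t)-d^{\tau,a}(t)\big|^2-\frac{a-1}4\,E\sum_{i\ne j}\big\|\mathsf k_{ij}^\sigma(t)-\mathsf k_{ij}^\tau(t)\big\|^2.\tag{D1}$$

By Bayes' rule, $\tau$ and $\sigma$ have the same joint law with the observation. So Proposition 6 and (C6) hold for $\tau$ as well.

To check the hypothesis of Lemma 7, let $X$ be trial $a$ up to time $t$, and let $\mathcal O$ be the rest of the mixed observation. By (C3), the expected divergence $\mathcal H$ of $X$ given $(\sigma,\mathcal O)$ from $\mu^{\otimes n}$ is at most $cn^2M/N^2$. Conditioning also on $\tau$ adds

$$I(\tau;X|\sigma,\mathcal O)\le I(\tau;X|\mathcal O)=I(\sigma;X|\mathcal O)\le\mathcal H.$$

The first inequality holds because $\sigma$ and $\tau$ are independent given $(X,\mathcal O)$.

Lemma 7 thus applies, and (C6) upgrades it to convergence in $L^1$. Together with Proposition 6, it shows that the two terms in (D1) agree up to $o(n^2M/N^2)$ per trial. Summing over the trials proves Theorem 2.

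The argument is unchanged if both experiments include a further observation that is independent of them given $\sigma$.

### 2. Two Populations

Here we prove Theorem 3. Since the populations are balanced,

$$N\mathcal K_{ij}=\mathcal K^{(1)}+\sigma_i\sigma_j\mathcal K^{(\theta)},\qquad\mathcal K^{(\theta)}=\sum(g^2\theta)^{k+l}S_{kl}\otimes S_{kl}.$$

Thus $\kappa=\frac12\|\mathcal K^{(\theta)}\|^2$, which is positive by (C7). Only the component of $\mathcal W$ along $\mathcal K^{(\theta)}$ is informative. So $\mathcal W$ reduces to the observations

$$\mathcal W_\ell=\big(\sqrt{\ell/n}\;\sigma_i\sigma_j+Z_{ij}\big)_{i<j},\qquad\ell=\lambda_N(1-1/M),$$

with independent standard normal $Z_{ij}$.

For independent uniform signs, Deshpande, Abbe, and Montanari [12] proved that $I(\sigma;\mathcal W_\lambda)/n\to\Psi(\lambda)$. The function $\Psi$ is continuously differentiable with $\Psi'=(1-q^2)/4$, and $q>0$ exactly when $\lambda>1$. Our $n$ labels are within $cn/N$ of independent signs in total variation [21]. For $n=o(N)$, this changes the information by $o(n)$.

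Under the assumptions of part (a), the regime (2) holds and $\nu^2=O(n)$. Theorem 2 gives $I(\sigma;\mathcal D)/n\to\Psi(\lambda)$.

To bound $Q_N$ from above, add an observation $\mathcal W_\epsilon$ with independent noise. As its signal-to-noise ratio grows from $0$ to $\epsilon$, information accrues at $(n-1)/4$ times the current mean squared error of $\sigma_1\sigma_2$. This error is at most $1-Q_N$. By the extension of Theorem 2 noted above,

$$\Psi(\lambda+\epsilon)-\Psi(\lambda)\le\tfrac\epsilon4(1-Q_N)+o(1).$$

To bound $Q_N$ from below, consider the last trials, during which $\kappa na^2/N^2$ grows from $\lambda-\epsilon$ to $\lambda$. Their information is the integral of the first term in (D1), with no Gaussian observation present. As shown above, we may replace that term by the second, which is proportional to the current mean squared error. This error is at least $1-Q_N$. Hence

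$$\Psi(\lambda)-\Psi(\lambda-\epsilon)\ge\tfrac\epsilon4(1-Q_N)-o(1).$$

Letting $\epsilon\to0$ gives $Q_N\to q^2$. The best guess of $\sigma_1\sigma_2$ succeeds with probability between $\frac12(1+Q_N)$ and $\frac12(1+\sqrt{Q_N})$. This completes part (a).

For part (b), first let $\lambda_N\to\infty$. Discard units and trials until part (a) applies with an arbitrarily large $\lambda$. Discarding data cannot increase $Q_N$, and $q\to1$ as $\lambda\to\infty$. Hence $Q_N\to1$.

Finally, let $\lambda_N\to0$. For a posterior sample $\tau$, Theorem 1(a) gives

$$I(\sigma;\tau)\le I(\sigma;\mathcal D)\le c(\nu+\nu^2)=o(n).$$

For independent labelings, $\sigma\cdot\tau/\sqrt n$ is sub-Gaussian, by Hoeffding's inequality for sampling without replacement. The Gibbs variational principle therefore gives $E(\sigma\cdot\tau/n)^2\le c(1+I(\sigma;\tau))/n\to0$. The left side equals $Q_N+O(1/n)$, so $Q_N\to0$. ∎
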